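# Internal Stabilization of Underactuated Linear Reaction-Diffusion Cascades by a Row Recursion, with a Correction for Boundary Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ linear reaction-diffusion equations on an interval, with arbitrary positive diffusion coefficients and a control in the first equation only. The reaction matrix is upper Hessenberg with nonzero subdiagonal. Kitsos and Fridman showed that, when the actuator shapes have a nonsingular projection on the slow modes, distributed feedback achieves any decay rate. Their gains come from one linear matrix inequality (LMI) of size $m$ and a family of generalized Sylvester equations. We give a short proof of this theorem for the same gains. One recursion on the rows of an $m\times m$ matrix solves the Sylvester equations, identifies the closed-loop spectrum of the slow modes, and solves the LMI. For Dirichlet or Neumann boundary actuation, we prove that their dynamic controller is stabilizing under their condition on the reaction matrix and their additional matrix inequality. Their assertion that this inequality can always be met is false: we exhibit two equations that satisfy the other hypotheses and that no boundary control of the first state stabilizes.

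## I. Introduction

Coupled parabolic equations with fewer controlled states than equations arise in chemical and population models. Their controllability is surveyed in [4]. Explicit feedback design is difficult when the diffusion coefficients differ, because the diffusion matrix need not commute with a Lyapunov matrix of the reaction term. For boundary actuation, two equations were treated by backstepping under a minimum-phase condition in [5], and cascades of heat equations were treated by spectral reduction in [6].

Kitsos and Fridman [1, Theorem 1] solved the distributed problem for cascades of any length; see also the conference version [2]. Their gains require a single LMI whose size does not depend on the number of slow modes. The proof postulates a polynomial change of variables with a prescribed pattern of zeros, and computes its coefficients entry by entry in three nested loops. Stability then follows from a weighted Lyapunov functional and two auxiliary LMIs. The semilinear extension [3] uses the same transformation for three equations. We know of no shorter proof for general $m$.

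Our starting point is that the modal matrices, the target matrices and a suitable dissipative matrix all agree below the main diagonal. Any two such matrices are equivalent under feedback, through a triangular matrix that can be computed one row at a time. This recursion is classical. It is of the type used in Hyman's method [7] and in Datta's pole assignment algorithm [8], where the target is bidiagonal. The skew tridiagonal target that we use for the LMI is familiar from integrator backstepping [9], and treating the fast modes by variation of constants goes back at least to [10]. What is new is the observation that these tools give the whole of [1, Theorem 1].

The contributions are as follows.

1. We prove [1, Theorem 1], our main result, under its original hypotheses and for its original gains. We need no elimination algorithm, auxiliary LMI or Lyapunov functional for the PDE.
2. We show that the transformation of [1] is unique and has degree at most $\max\{\sigma-2,0\}$, where $\sigma$ is the first index from which the diffusion coefficients coincide. The bound in [1] is $\min\{2\sigma-3,2m-4\}$.
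3. The boundary result [1, Theorem 2] is false as stated. We prove its conditional part, which assumes the matrix inequality (17) below, and disprove its claim that (17) is always feasible.

Section II states the problem. Sections III and IV treat internal and boundary actuation, Section V works out an example, and Section VI concludes. The two theorems are proved in the appendices. References to [1] are to its arXiv version.

*Notation:* We write $|\cdot|$ for the Euclidean and induced matrix norms, and $\|\cdot\|$ for the $L^2(0,L)$ norm. We set $\operatorname{Sym}(A)=(A+A^\top)/2$. The standard basis vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. A matrix is Hurwitz if all its eigenvalues have negative real part.

## II. Problem Statement and Requirements

For $t\ge0$ and $0<x<L$, consider

$$
\begin{aligned}
&z_t=Dz_{xx}+Qz+\theta B\sum_{j=1}^N b_j(x)u_j(t),\qquad z(0,\cdot)=z^0,\\
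&\gamma_{11}z(t,0)+\gamma_{12}z_x(t,0)=0,\\
&\gamma_{21}z(t,L)+\gamma_{22}z_x(t,L)=(1-\theta)B\sum_{j=1}^N u_j(t).
\end{aligned}\tag{1}
$$

Here $z(t,x)\in\mathbb R^m$, $D=\operatorname{diag}\{d_1,\dots,d_m\}\succ0$, $B=e_1$ and $b_j\in L^2(0,L)$. The matrix $Q=(q_{j,k})$ is upper Hessenberg, that is, $q_{j,k}=0$ for $k<j-1$.

For internal control ($\theta=1$), each pair $(\gamma_{i1},\gamma_{i2})$ is any nonzero real pair. For boundary control ($\theta=0$), each pair is $(1,0)$ or $(0,1)$.

Let $\lambda_1<\lambda_2<\cdots\to+\infty$ be the eigenvalues of $-\partial_{xx}$ under the homogeneous boundary conditions, with orthonormal eigenfunctions $\varphi_n$. When $\theta=0$ we have $\lambda_1\ge0$. The following hypotheses are those of [1].

**Assumption 1.** $q_{j,j-1}\ne0$ for $j=2,\dots,m$.

**Assumption 2** (for $\theta=1$). The $N\times N$ matrix $\mathcal B$ whose $(n,j)$ entry is $b_{j,n}:=\int_0^L b_j\varphi_n\,dx$ is nonsingular.

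**Assumption 3** (for $\theta=0$). There are $k_Q,\delta_0>0$ such that

$$
S:=\operatorname{Sym}(Q)-D\operatorname{diag}\{k_Q,\lambda_1,\dots,\lambda_1\}\preceq-\delta_0I_m. \tag{2}
$$

**Problem 1.** Find a feedback and a constant $\ell>0$, independent of $z^0$, such that

$$
\|z(t,\cdot)\|\le \ell e^{-\delta t}\|z^0\|,\qquad t\ge0. \tag{3}
$$

The rate $\delta>0$ is arbitrary when $\theta=1$, and $\delta=\delta_0$ when $\theta=0$.

The operator $\mathcal A=D\partial_{xx}+Q$, with homogeneous boundary conditions, is a bounded perturbation of a self-adjoint operator that is bounded above. It therefore generates an analytic semigroup on $L^2(0,L;\mathbb R^m)$, and further bounded perturbations preserve this property [14, Ch. 3]. Both closed loops below are of this kind. Hence they have a unique mild solution for every $z^0\in L^2$, which is classical for $t>0$.

## III. Internal Stabilization

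### A. Modal Decomposition and Proportional-Type Controller

Let $\theta=1$. Put $z_n=\int_0^L z\varphi_n\,dx\in\mathbb R^m$ and $A_n=Q-\lambda_nD$. Testing (1) against $\varphi_n$ gives

$$
\dot z_n=A_nz_n+B\sum_{j=1}^N b_{j,n}u_j. \tag{4}
$$

Given $\delta>0$, choose $N$ so large that

$$
\operatorname{Sym}(Q)-\lambda_{N+1}D+\delta I_m\prec0. \tag{5}
$$

For row vectors $\bar K_n\in\mathbb R^{1\times m}$, the feedback

$$
u=\mathcal B^{-1}\operatorname{col}\{\bar K_1z_1,\dots,\bar K_Nz_N\} \tag{6}
$$

turns (4) into $\dot z_n=(A_n+B\bar K_n)z_n$ for $n\le N$. The next lemma, which applies for both values of $\theta$, handles the remaining modes.

**Lemma 1.** *Assume (5). There is a constant $C$ with the following property. If $f$ is continuous, $\dot w=\mathcal Aw+f$ in the mild sense, and*

$$
\|f(t)\|+\sum_{n\le N}|w_n(t)|\le ce^{-\delta t},\qquad t\ge0,
$$

*then $\|w(t)\|\le C(\|w(0)\|+c)e^{-\delta t}$.*

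*Proof:* By (5), there is $\varepsilon>0$ with $\operatorname{Sym}(A_n)\preceq-(\delta+\varepsilon)I_m$ for all $n>N$. Hence $|e^{A_nt}|\le e^{-(\delta+\varepsilon)t}$ for these $n$. By Parseval's identity and variation of constants, the projection of $w(t)$ on the modes $n>N$ has norm at most

$$
e^{-(\delta+\varepsilon)t}\|w(0)\|+\int_0^te^{-(\delta+\varepsilon)(t-s)}ce^{-\delta s}\,ds\le\Big(\|w(0)\|+\frac c\varepsilon\Big)e^{-\delta t}.
$$

The first $N$ modes are bounded by hypothesis. ∎

### B. Stabilization of the Slow Modes

Let $\mathcal H$ be the set of real $m\times m$ matrices that agree with $Q$ strictly below the main diagonal. Let $\Pi=I_m-BB^\top$, so that left multiplication by $\Pi$ erases the first row.

**Lemma 2.** *Under Assumption 1, let $F,G\in\mathcal H$. There is exactly one matrix $T$ with last row $e_m^\top$ such that $\Pi(FT-TG)=0$. It is upper triangular with unit diagonal, and*

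$$
T(G+Bk)=FT,\qquad k:=B^\top(FT-TG).
$$

*Proof:* Let $t_1,\dots,t_m$ be the rows of $T$. Row $j$ of $FT-TG$ vanishes exactly when

$$
q_{j,j-1}\,t_{j-1}=t_jG-\sum_{l=j}^m f_{j,l}\,t_l. \tag{7}
$$

Starting from $t_m=e_m^\top$ and taking $j=m,\dots,2$ gives existence and uniqueness.

Suppose that each $t_l$ with $l\ge j$ begins with $l-1$ zeros followed by $1$. Then the right side of (7) begins with $j-2$ zeros followed by $q_{j,j-1}$. By induction, $T$ is upper triangular with unit diagonal. In particular $TB=B$, so $FT-TG=Bk=TBk$. ∎

### C. Stabilization Reduction and Main Result

We now describe the transformation of [1]. Set

$$
E=D-d_mI_m,\qquad \sigma=\min\{i:d_i=\dots=d_m\},\qquad \bar\sigma=\min\{2\sigma-3,\,2m-4\}.
$$

For $1\le i\le\bar\sigma$, the matrices $\bar T_i$ are required to have the pattern

$$
(\bar T_i)_{j,k}=0\quad\text{unless}\quad j+\lceil i/2\rceil\le\min\{k,\,m-1\}, \tag{8}
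$$

and to solve the generalized Sylvester equations

$$
\Pi\,(Q\bar T_i-\bar T_iQ+\bar T_{i-1}E)=0,\qquad \bar T_0=I_m. \tag{9}
$$

The transformation of the $n$th mode is

$$
T_n=I_m+\sum_{i=1}^{\bar\sigma}\lambda_n^i\bar T_i, \tag{10}
$$

with an empty sum if $\bar\sigma\le0$. It turns out to be an instance of Lemma 2.

**Lemma 3.** *Under Assumption 1, conditions (8)–(9) have exactly one solution, and $\bar T_i=0$ for $i>\max\{\sigma-2,0\}$. Moreover, $T_n$ is the matrix of Lemma 2 for $F=Q$ and $G=Q-\lambda_nE$.*

*Proof:* Let $T(\lambda)$ be the matrix of Lemma 2 for $F=Q$ and $G=Q-\lambda E$. By (7) it is a polynomial $\sum_i\lambda^iC_i$, and $C_0=T(0)=I_m$ by uniqueness. Two degree bounds follow from (7) by downward induction on $j$.

- Rows $\sigma,\dots,m$ of $E$ vanish, so $t_j=e_j^\top$ for $j\ge\sigma-1$. Each further step raises the degree by at most one. Hence $\deg t_j\le\sigma-1-j$ for $j\le\sigma-1$.
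- Entry $k$ of $t_{j-1}$ is a constant linear combination of $\lambda t_{j,k}$, of the $t_{j,l}$ with $l\le k+1$, and of the $t_{l,k}$ with $l\ge j$. Hence $\deg t_{j,k}\le k-j$.

Thus, for $i\ge1$, a nonzero entry $(C_i)_{j,k}$ requires $j+i\le\min\{k,\sigma-1\}$. This implies (8). It also implies $1\le i\le\sigma-2$, and so $i\le2\sigma-4\le\bar\sigma$. The coefficient of $\lambda^i$ in

$$
\Pi\big(QT(\lambda)-T(\lambda)Q+\lambda T(\lambda)E\big)=0
$$

is (9). Therefore $\bar T_i=C_i$ is a solution, and it gives $T_n=T(\lambda_n)$.

If two solutions differed, their first nonzero difference $X$ would have zero last row and satisfy $\Pi(QX-XQ)=0$. Uniqueness in Lemma 2 with $F=G=Q$ would then give $I_m+X=I_m$, a contradiction. ∎

**Theorem 1** ([1, Theorem 1]). *Let $\theta=1$ and $\delta>0$. Let $N$ satisfy (5), and let Assumptions 1 and 2 hold. Then the LMI*

$$
\operatorname{Sym}(QP+BJ)+(\delta-\lambda_1d_m)P\prec0,\qquad P\succ0, \tag{11}
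$$

*has a solution $P\in\mathbb R^{m\times m}$, $J\in\mathbb R^{1\times m}$. For any solution, put $K_Q=JP^{-1}$ and, with $T_n$ given by (8)–(10),*

$$
\bar K_n=B^\top\big((Q-\lambda_nd_mI_m)T_n+T_n(\lambda_nD-Q)\big)+K_QT_n. \tag{12}
$$

*Then the closed loop (1), (6) satisfies (3) for every $z^0\in L^2(0,L;\mathbb R^m)$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The initial data in [1] lie in $H^1$, so they are covered. Lemma 3 serves only to identify our transformation with the one in [1]. If $T_n$ is defined directly by (7), then Lemmas 1 and 2 suffice, and the Sylvester equations never appear.

## IV. Boundary Stabilization

### A. Dynamic Extension

Let $\theta=0$. As in [1], which follows [11], choose distinct positive numbers $\mu_1,\dots,\mu_N$ outside $\{\lambda_n\}$. Let $\psi_j$ solve $\psi_j''+\mu_j\psi_j=0$ with boundary datum $0$ at $x=0$ and $1$ at $x=L$. The numbers $\mu_j$ used in [1] are one such choice. The function $w=z-B\sum_j\psi_ju_j$ satisfies

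$$
\dot w=\mathcal Aw+f,\qquad f=\sum_{j=1}^N\psi_j\big((Q-d_1\mu_jI_m)Bu_j-B\dot u_j\big). \tag{13}
$$

Put $\beta_n=\varphi_n(L)$ for Neumann actuation and $\beta_n=-\varphi_n'(L)$ for Dirichlet actuation. Then $\beta_n\ne0$, since $\varphi_n(L)$ and $\varphi_n'(L)$ cannot both vanish. Green's formula gives

$$
\dot z_n=A_nz_n+d_1\beta_nB\,\mathbf 1^\top u,\qquad \Psi_{n,j}:=\int_0^L\psi_j\varphi_n\,dx=\frac{\beta_n}{\lambda_n-\mu_j}. \tag{14}
$$

The matrix $\Psi=(\Psi_{n,j})_{n,j\le N}$ is a Cauchy matrix with rescaled rows, so it is invertible. Let $\Lambda=\operatorname{diag}\{\lambda_n\}_{n\le N}$, $M=\operatorname{diag}\{\mu_j\}$ and $\beta=\operatorname{col}\{\beta_n\}_{n\le N}$. Then (14) gives $\Lambda\Psi-\Psi M=\beta\mathbf 1^\top$, that is,

$$
\Xi:=\Psi M\Psi^{-1}=\Lambda-\beta\mathbf 1^\top\Psi^{-1}. \tag{15}
$$

Write vectors of $\mathbb R^{mN}$ in $m$ blocks, as $\chi=\operatorname{col}\{\chi^1,\dots,\chi^m\}$. Let $\zeta$ be the vector whose $i$th block lists the $i$th components of $z_1,\dots,z_N$. With $R=BB^\top\otimes I_N$, the controller is

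$$
\begin{aligned}
&\dot\chi=\bar H\chi+d_1k_QR(\zeta-\chi),\qquad \chi(0)=0,\qquad u=\Psi^{-1}\chi^1,\\
&\bar H=Q\otimes I_N-\operatorname{blkdiag}\{d_1\Xi,\,d_2\Lambda,\dots,d_m\Lambda\}.
\end{aligned}\tag{16}
$$

This is the law analyzed in the proof of [1, Theorem 2], where $\chi$ is called $\bar X$. (In the statement of that theorem, the sign of the term $K\Theta$ and the shape of $\Theta$ are misprinted.) Both $\dot\chi$ and $f$ are bounded linear functions of $(w,\chi)$, so the closed loop is well posed.

### B. Boundary Stabilization Result and Its Limits

**Theorem 2** (conditional part of [1, Theorem 2]). *Let $\theta=0$, let Assumptions 1 and 3 hold, and let $N$ satisfy (5) with $\delta=\delta_0$. Suppose in addition that*

$$
\operatorname{Sym}(\Xi)\succ k_QI_N. \tag{17}
$$

*Then the closed loop (1), (16) satisfies (3) with $\delta=\delta_0$ for every $z^0\in L^2(0,L;\mathbb R^m)$.*

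*Proof:* See Appendix B. ∎

It is also asserted in [1, Theorem 2] that (17) always holds once the $\mu_j$ are shifted far enough. This is false, and no other boundary controller can restore the unconditional conclusion.

**Proposition 1.** *Let $\theta=0$.*

*(a) If $N\ge2$, then (17) implies $k_Q<\lambda_2$, whatever the $\mu_j$ are.*

*(b) Take $L=\pi$, Dirichlet conditions at both ends, and*

$$
D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad Q=\begin{pmatrix}5&-4\\2&0\end{pmatrix}.
$$

*Assumptions 1 and 3 hold. Yet there is a smooth $z^0\ne0$, vanishing at both ends, such that $\|z(t,\cdot)\|\ge\|z^0\|$ for every control and all $t\ge0$.*

*Proof:* (a) Choose a unit vector $y\in\operatorname{span}\{e_1,e_2\}$ with $y^\top\beta=0$. By (15) and (17),

$$
k_Q<y^\top\Xi y=y^\top\Lambda y\le\lambda_2.
$$

(b) Here $\lambda_n=n^2$, $\varphi_n=\sqrt{2/\pi}\sin nx$ and $\beta_2=-2\beta_1$. Assumption 1 is clear. For $k_Q=8$ and $\delta_0=1$,

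$$
S+\delta_0I_2=\begin{pmatrix}-2&-1\\-1&-1\end{pmatrix}\prec0,
$$

so Assumption 3 holds. The first two modal matrices are

$$
A_1=\begin{pmatrix}4&-4\\2&-2\end{pmatrix},\qquad A_2=\begin{pmatrix}1&-4\\2&-8\end{pmatrix}.
$$

The vectors $p_1=(4,-8)^\top$ and $p_2=(2,-1)^\top$ satisfy

$$
p_1^\top A_1=p_2^\top A_2=0,\qquad \beta_1p_1^\top B+\beta_2p_2^\top B=0.
$$

By (14), the quantity $p_1^\top z_1+p_2^\top z_2$ is constant for every control. Taking $z^0=p_1\varphi_1+p_2\varphi_2$ gives $\int_0^\pi(z^0)^\top z(t,x)\,dx=\|z^0\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Remark 2.** The obstruction in (b) is the known failure of the Fattorini–Hautus test when two modes share an eigenvalue and the input is scalar [12], [13]. The point is that Assumption 3 does not exclude it.

**Remark 3.** Under Assumptions 1 and 3, the hypotheses of Theorem 2 can be met exactly when (5) holds with $N=1$ and $\delta=\delta_0$. If it does, take $\mu_1>k_Q$. Conversely, if they are met with $N\ge2$, then $k_Q<\lambda_2$, and (2) implies (5) with $N=1$.

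## V. Example

We use the internal control data of [1, Section V]. These are $\lambda_n=(n-\frac12)^2$, $\delta=9$, $N=3$, and

$$
D=\operatorname{diag}\{4,3,6\},\qquad Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix}.
$$

For $F=Q$ and $G=Q-\lambda_nE$, recursion (7) gives

$$
t_3=e_3^\top,\qquad t_2=e_2^\top,\qquad t_1=(1,\,3\lambda_n,\,0),\qquad k=-(5\lambda_n,\,9\lambda_n^2,\,6\lambda_n).
$$

For the LMI, take $a=8$ in Appendix A. The same recursion gives the rows $(0,0,1)$, $(0,1,28)$ and $(1,46,787)$, and then $K_Q=-(64,\,1620,\,22164)$. Hence

$$
\bar K_n=-\big(64+5\lambda_n,\ \ 1620+192\lambda_n+9\lambda_n^2,\ \ 22164+6\lambda_n\big).
$$

The eigenvalues of $A_n+B\bar K_n$ are $-8-6\lambda_n$ and $-8-6\lambda_n\pm\mathrm i\sqrt2$, so their real parts are at most $-9.5$. No LMI solver is needed.

In the boundary example of [1], $N=3$, $k_Q=10$ and $\lambda_2=9/4$. By Proposition 1(a), inequality (17) fails there.

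## VI. Conclusion

Under Assumptions 1 and 2, the internal stabilization theorem of Kitsos and Fridman follows from one row recursion and one estimate of the fast modes. Under Assumptions 1 and 3 and inequality (17), the same estimate proves their boundary controller stabilizing. Assumptions 1 and 3 alone do not imply boundary stabilizability.

## Appendix A. Proof of Theorem 1

*Feasibility.* Let $\Sigma$ be the strictly lower triangular part of $Q$, and fix $a>\delta-\lambda_1d_m$. The matrix $F=\Sigma-\Sigma^\top-aI_m$ belongs to $\mathcal H$, and $\operatorname{Sym}(F)=-aI_m$. Lemma 2 with $G=Q$ gives $Q+Bk=T^{-1}FT$. Put $P=T^{-1}T^{-\top}$ and $J=kP$. Then

$$
\operatorname{Sym}(QP+BJ)=T^{-1}\operatorname{Sym}(F)\,T^{-\top}=-aP,
$$

so (11) holds.

*Stability.* Let $(P,J)$ be any solution of (11). That inequality is a Lyapunov inequality, and it shows that $Q+BK_Q+(\delta-\lambda_1d_m)I_m$ is Hurwitz.

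The first term of (12) equals $B^\top\big(QT_n-T_n(Q-\lambda_nE)\big)$. By Lemma 3, this is the row $k$ of Lemma 2 for $F=Q$ and $G=Q-\lambda_nE$. Since $T_nB=B$, Lemma 2 gives

$$
T_n(Q-\lambda_nE+B\bar K_n)=(Q+BK_Q)T_n.
$$

Subtracting $\lambda_nd_mT_n$ from both sides yields

$$
A_n+B\bar K_n=T_n^{-1}(Q+BK_Q-\lambda_nd_mI_m)T_n.
$$

As $\lambda_n\ge\lambda_1$, each $A_n+B\bar K_n+\delta I_m$ is Hurwitz. Thus $z_1,\dots,z_N$, and with them $u$, are bounded by a constant times $e^{-\delta t}\|z^0\|$. Lemma 1, with $w=z$ and $f=B\sum_jb_ju_j$, gives (3). ∎

## Appendix B. Proof of Theorem 2

Let $A=Q\otimes I_N-D\otimes\Lambda$. By (14) and (15),

$$
\dot\zeta=A\zeta+d_1B\otimes(\beta\mathbf 1^\top u),\qquad \bar H\chi=A\chi+d_1B\otimes(\beta\mathbf 1^\top u).
$$

So (16) is an observer of the slow modes. Its error $\eta=\zeta-\chi$ satisfies

$$
\dot\eta=(A-d_1k_QR)\eta,\qquad \dot\chi=\bar H\chi+d_1k_QR\eta.
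$$

Since $\Lambda\succeq\lambda_1I_N\succeq0$, we have

$$
\operatorname{Sym}(A-d_1k_QR)\preceq S\otimes I_N\preceq-\delta_0I.
$$

Hence $|\eta(t)|\le e^{-\delta_0t}\|z^0\|$.

Next, (2) and (17) give $\operatorname{Sym}(\bar H)\preceq-\delta_0I-\varepsilon R$ for some $\varepsilon>0$. Suppose that $\xi^*\bar H=s\xi^*$ with $\operatorname{Re}s\ge-\delta_0$. Then

$$
-\delta_0|\xi|^2\le\operatorname{Re}s\,|\xi|^2\le-\delta_0|\xi|^2-\varepsilon|\xi^1|^2,
$$

so $\xi^1=0$. If $\xi^1=\dots=\xi^j=0$ with $j<m$, the $j$th block of $\xi^*\bar H=s\xi^*$ reduces to $q_{j+1,j}\xi^{j+1}=0$. By Assumption 1, $\xi=0$. Therefore $\bar H+\delta_0I$ is Hurwitz.

Variation of constants now bounds $|\chi(t)|$ by a constant times $e^{-\delta_0t}\|z^0\|$. The same bound follows for $\dot\chi$, $\zeta$, $u$ and $\dot u$, and hence for $f$ and the first $N$ modes of $w$. Since $w(0)=z^0$, Lemma 1 applied to (13) gives this bound for $\|w(t)\|$. Finally, $z=w+B\sum_j\psi_ju_j$ satisfies (3). ∎
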